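# Lower partial moments and robust portfolio choice with proportional transaction costs under distribution and mean ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-period portfolio choice with proportional transaction costs, where risk is the worst-case lower partial moment of order $m$ of terminal wealth. The price changes of $n$ risky assets have a known covariance matrix, a mean in a compact convex set, and an otherwise arbitrary distribution in each period. For $1\le m<2$ we solve the problem exactly at every horizon by a deterministic recursion, provided that a round trip in any portfolio costs at most $2-m$ times its one-period standard deviation. Up to a sharp critical horizon the solution is in closed form for costs of any size. The risk is then that of a frictionless market whose mean ambiguity set is enlarged by one round trip divided by the horizon. Beyond this horizon, the additional loss per period is at most quadratic in small costs. For expected shortfall, with one asset or with costs aligned with the worst-case mean, we find the exact long-run rate under an explicit smallness condition. For $m=2$ and one asset, the loss instead follows a two-thirds power law when trading is frequent and costs are small. The recursion extends to percentage returns for $m=1$, one asset with known mean, and small costs.

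*MSC:* 91G10, 90C17, 90C39

*Keywords:* Portfolio choice; Lower partial moments; Distributional robustness; Adjustable robustness; Transaction costs; Shadow prices

## 1. Introduction

This paper determines how an investor should trade towards a wealth target when she has only moment information about the market and pays a proportional cost on every trade.

Portfolio choice with proportional costs has been studied at length for a given stochastic model, beginning with [1,2]. In diffusion models a small cost $\lambda$ typically causes a loss of order $\lambda^{2/3}$ [3,4], and explicit solutions mostly concern one risky asset and an infinite horizon. With many assets, closed forms are available when the objective is a sum of one-period mean–variance scores; see [5] for quadratic costs and [6] for proportional costs. In [6] the frictionless portfolio does not move, so it is optimal to trade only once.

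Distributionally robust optimization replaces the stochastic model by a class of distributions, classically those with given mean and covariance [7–9]. Adjustable robustness [10] carries the approach over to several periods. Robust models with transaction costs have led to tractable formulations [11,12], existence theorems [13], and explicit rules within the quadratic-cost framework of [5] (see [14]). We know of no exact solution of a multi-period lower partial moment problem that combines moment ambiguity with proportional costs.

The closest work is frictionless. Chen, He and Zhang [15] minimized worst-case lower partial moments for a given mean and covariance. Pınar and Paç [16] added a riskless asset and an ellipsoid of possible means. They found a myopic multi-period rule for order $m=2$, and left the case $m=1$ with an ambiguous mean open. Their rule holds a position proportional to the current shortfall, so it trades whenever wealth moves. This raises the question of what remains of such rules, and of their guarantees, when trading is costly.

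We work with the moments of price changes per unit held, as in [5,6]. Without costs this is the model of [16]. Let $H$ be the worst-case squared Sharpe ratio per period and $T$ the horizon. For $1\le m<2$ we prove the following.

- If no round trip costs more than $2-m$ one-period standard deviations, the problem reduces exactly to a deterministic recursion on the bid–ask set, for all $n$ and $T$. The optimal portfolio is the frictionless rule evaluated at a shadow shortfall and a shadow mean (Theorem 1).
- If $H(2T-m)\le 2-m$, then costs of any size have the same effect on risk as an explicit enlargement of the mean ambiguity set. The threshold is sharp (Theorem 2).
- At every horizon, the first-order effect of small costs is that of a single round trip, and the remaining loss per period is at most quadratic (Theorem 3). For $m=1$ and aligned costs we obtain the exact long-run rate and a recursion in two scalars for the value. The smallness conditions needed here allow arbitrarily frequent trading (Theorems 3 and 4).

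The restriction $m<2$ is essential for the quadratic bound, as a one-asset result for $m=2$ shows (Theorem 5). We treat percentage returns only for $m=1$ and one asset (Theorem 6).

Several of our tools are borrowed. Quadratic majorants for moment problems are classical [7,9]. Shadow prices come from [17,18]. Backward recursions with convex or concave envelopes over the bid–ask interval were used for given tree models in [19,20]. The single-period equivalence between transaction costs and mean uncertainty is due to [21]. The new step is an explicit worst-case distribution that lets the shadow price split at no cost to the adversary. It removes the optimization over distributions from the dynamic program.

Section 2 gives the recursion. Sections 3 and 4 treat short and long horizons. Section 5 deals with $m=2$, Section 6 with percentage returns, and Section 7 concludes.

## 2. Minimizing lower partial moments with transaction costs: a shadow price recursion

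There are $n$ risky assets and a riskless asset, and all amounts are discounted. A holding $x\in\mathbb R^n$ gains $x\cdot\xi$ in one period. We write $\xi\sim(U,\Gamma)$ if $\xi$ has covariance matrix $\Gamma\succ0$ and its mean lies in the compact convex set $U$. A trade $x$ costs
$$\kappa(x)=\max_{y\in C}y\cdot x,$$
where the bid–ask set $C\ni0$ is compact and convex. The usual cost $\sum_i\lambda_i|x_i|$ corresponds to a box. Put $\|y\|^2=y\cdot\Gamma^{-1}y$, and let $\delta$ be the diameter of $C$ in this norm. Thus $\delta$ is the largest round-trip cost $\kappa(x)+\kappa(-x)$ of a portfolio with unit variance.

The state is $(D,x)$, where $D$ is the target minus current wealth. The position is liquidated at the horizon. With $j$ periods to go and $1\le m\le2$, the adjustable robust problem is
$$
\begin{aligned}
V_0(D,x)&=(D+\kappa(-x))_+^m,\\
W_j(D,x)&=\sup_{\xi\sim(U,\Gamma)}\mathbb E\,V_{j-1}(D-x\cdot\xi,x),\\
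V_j(D,x)&=\inf_{x'}W_j(D+\kappa(x'-x),x').
\end{aligned}\tag{1}
$$
By induction these functions are finite, convex, nondecreasing in $D$, and positively homogeneous of degree $m$. An investor who starts in cash with shortfall $D>0$ has optimal risk $v_TD^m$, where $v_T=V_T(1,0)$.

Let $m<2$ and $p=1/(2-m)$. For a positive continuous function $c$ on $C$, let $\hat c$ be the positive function for which $\hat c^{\,p}$ is the least concave majorant of $c^p$ on $C$. By Carathéodory's theorem, $\hat c$ is upper semicontinuous, and each $z\in C$ is a finite convex combination $\sum q_iz_i$ of points of $C$ with $\hat c(z)^p=\sum q_ic(z_i)^p$. Define
$$
c_0=1,\qquad c_j(y)=\max_{\mu\in U,\ z\in C}\frac{\hat c_{j-1}(z)}{1+\|\mu+z-y\|^2}\quad(y\in\mathbb R^n),\tag{2}
$$
$$
\bar V_j(D,x)=\max_{y\in C}\,c_j(y)\,(D-y\cdot x)_+^m.\tag{3}
$$
Each $c_j$ is positive and continuous, and $\bar V_0=V_0$.

These functions define a portfolio rule. If $D+\kappa(-x)\le0$, liquidate. Otherwise take a maximizer $y$ in (3), then a maximizer $(\mu,z)$ in (2), and move to
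$$
x^*=\frac2m\,\frac{D-y\cdot x}{1+\|u\|^2}\,\Gamma^{-1}u,\qquad u=\mu+z-y.\tag{4}
$$

**Theorem 1.** *Let $1\le m<2$.*

1. *For every $C$, the worst-case risk of rule (4) is at most $\bar V_j$. In particular $V_j\le\bar V_j$.*
2. *If $\delta\le2-m$, then $V_j=\bar V_j$ for all $j$ and rule (4) is optimal. When $V_j(D,x)>0$ it gives the only optimal portfolio.*

In all proofs we take $\Gamma=I$, which amounts to a linear change of variables. For $y\in C$, let $\underline c_j(y)$ be the largest constant such that
$$V_j(D,x)\ge\underline c_j(y)(D-y\cdot x)_+^m\quad\text{for all }(D,x).$$
Then $\underline c_0=1$ and $v_T\ge\underline c_T(y)$. The following lemma supplies the worst-case distributions.

**Lemma 1.** *Let $y\in\mathbb R^n$ and $\mu\in U$. Take finitely many points $z_i\in C$ and numbers $q_i,t_i>0$ with $\sum q_i=\sum q_it_i=1$. Put $u=\mu+\sum q_iz_i-y$ and $\nu=1/(1+\|u\|^2)$. Suppose that $\underline c_{j-1}(z_i)\ge a\,t_i^{2-m}$ for some $a>0$ and all $i$, and that*
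$$\nu\sum q_i/t_i\le1.\tag{5}$$
*Then $W_j(D,x)\ge a\nu(D-y\cdot x)_+^m$ for all $(D,x)$. If $y\in C$, then $\underline c_j(y)\ge a\nu$.*

*With $t_-=\min t_i$ and $t_+=\max t_i$, condition (5) holds if*
$$(\nu-t_-)(t_+-\nu)\le\nu^2\|u\|^2,\tag{6}$$
*and in particular if $t_+-t_-\le2\nu\|u\|$.*

**Proof.** By (5) there are disjoint events $A_i$ with probabilities $\nu q_i/t_i$. Let $L=t_i$ on $A_i$ and $L=0$ elsewhere, so that $\mathbb EL=\mathbb EL^2=\nu$. For $u\ne0$ put
$$\xi=\mu-\Big(\frac L\nu-1\Big)\frac u{\|u\|^2}.$$
This vector has mean $\mu$ and covariance $uu^{\mathsf T}/\|u\|^2\preceq I$. For $u=0$ put $\xi=\mu$. In both cases the values $\xi_i$ of $\xi$ on $A_i$ satisfy $\sum q_i\xi_i=\mu-u$.

Add independent centred noise to bring the covariance up to $I$, and let $Y_i=D-x\cdot(\xi_i+z_i)$. We apply Jensen's inequality first to the noise and then with the weights $q_it_i$:
$$
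W_j(D,x)\ge\sum_i\frac{\nu q_i}{t_i}\,a\,t_i^{2-m}(Y_i)_+^m
=a\nu\sum_iq_it_i\Big(\frac{Y_i}{t_i}\Big)_+^m
\ge a\nu\Big(\sum_iq_iY_i\Big)_+^m.
$$
The last sum is $D-y\cdot x$. If $y\in C$, then $\kappa(x'-x)\ge y\cdot(x'-x)$, so a trade cannot decrease $D-y\cdot x$. The bound therefore passes to $V_j$.

Finally, $\sum q_i(t_i-t_-)(t_i-t_+)/t_i\le0$ gives $t_-t_+\sum q_i/t_i\le t_-+t_+-1$. Since $\nu^2\|u\|^2=\nu-\nu^2$, condition (6) says that $\nu(t_-+t_+-1)\le t_-t_+$. Together these give (5). The left side of (6) is at most $(t_+-t_-)^2/4$, which proves the last assertion. □

**Proof of Theorem 1.** Fix $y\in\mathbb R^n$ and a maximizer $(\mu,z)$ in (2). Write $u=\mu+z-y$, $\nu=1/(1+\|u\|^2)$ and $a=\hat c_{j-1}(z)$, so that $c_j(y)=a\nu$. Optimality of $\mu$ gives
$$u\cdot(\mu'-\mu)\ge0\qquad(\mu'\in U).\tag{7}$$
Optimality of $z$ gives $(\hat c_{j-1}(z')/a)^p\le\nu^p(1+\|u+z'-z\|^2)^p$ on $C$, with equality at $z'=z$. The left side is concave and the right side is smooth. Comparing directional derivatives at $z$, we get
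$$\big(\hat c_{j-1}(z')/a\big)^p\le t(z'):=1+2p\nu\,u\cdot(z'-z)\qquad(z'\in C).\tag{8}$$

*Part 1.* It suffices to show that, after the prescribed trade, the expectation of $\bar V_{j-1}$ is at most $\bar V_j(D,x)$ under every admissible distribution. This is clear if the rule liquidates. Otherwise let $y$ maximize (3), and scale so that $D-y\cdot x=1$. Then $x^*=2\nu u/m$.

We have $c_j(y')\ge a/(1+\|\mu+z-y'\|^2)$, with equality at $y'=y$. Hence $y$ also maximizes $(D-y'\cdot x)_+^m/(1+\|\mu+z-y'\|^2)$ over $C$. The logarithmic gradient of this function at $y$ is $m(x^*-x)$. Thus $x^*-x$ is normal to $C$ at $y$, which means that $\kappa(x^*-x)=y\cdot(x^*-x)$. The shortfall after the trade is therefore $1+y\cdot x^*$.

For $z'\in C$ put $Y=1+x^*\cdot(y-\xi-z')$. The quantity
$$L:=\frac{2-m}2\,t(z')+\frac m2\,Y=1-\nu\,u\cdot(\xi+z-y)$$
does not depend on $z'$. By (8) and the weighted arithmetic–geometric mean inequality,
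$$c_{j-1}(z')Y_+^m\le a\,t(z')^{2-m}Y_+^m\le aL_+^2.$$
So $\bar V_{j-1}$ at the next state is at most $aL_+^2$. By (7), $L$ has mean at most $\nu$, and its variance is $\nu^2\|u\|^2$. Shifting $L$ up to mean $\nu$ gives $\mathbb EL_+^2\le\nu^2+\nu^2\|u\|^2=\nu$. Since $a\nu=\bar V_j(D,x)$, part 1 follows.

*Part 2.* Suppose that $V_{j-1}=\bar V_{j-1}$, so that $\underline c_{j-1}\ge c_{j-1}$ on $C$. For arbitrary $y\in\mathbb R^n$, with the notation above, write $z=\sum q_iz_i$ with $q_i>0$ and $a^p=\sum q_ic_{j-1}(z_i)^p$. Put $t_i=(c_{j-1}(z_i)/a)^p$. By (8), $t_i\le t(z_i)$. Both sides have $q$-average one, so $t_i=t(z_i)$. Hence
$$t_+-t_-\le2p\nu\|u\|\delta\le2\nu\|u\|.$$
Lemma 1 now gives
$$W_j(D,x)\ge c_j(y)(D-y\cdot x)_+^m\qquad(y\in\mathbb R^n),\tag{9}$$
and $\underline c_j\ge c_j$ on $C$. With part 1, this proves $V_j=\bar V_j$.

For uniqueness, let $x'$ be optimal at a state with $V_j(D,x)>0$. Put $D'=D+\kappa(x'-x)$, and take $y,\mu,z$ as in the rule. By (9), for all $y'\in\mathbb R^n$,
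$$a\nu(D-y\cdot x)^m=W_j(D',x')\ge\frac{a\,(D'-y'\cdot x')_+^m}{1+\|\mu+z-y'\|^2}.$$
Since $D'-y\cdot x'\ge D-y\cdot x$, equality holds at $y'=y$. The gradient of the right side vanishes there, and this gives $x'=x^*$. □

In (4), $D-y\cdot x$ is the shortfall measured at shadow prices, and $u$ is a shadow mean. Each step of the proof involves one period only, so $U$, $\Gamma$ and $C$ may also depend on the date.

From now on, $\mu^*$ is the point of $U$ of least norm, $h=\|\mu^*\|$ and $H=h^2$. Without costs, Theorem 1 gives $v_T=(1+H)^{-T}$ and
$$x^*=\frac{2D_+}{m(1+H)}\Gamma^{-1}\mu^*.$$
For $m=1$ and an ellipsoid $U$, this elementary special case answers the question left open in [16].

## 3. Short horizons: transaction costs as mean ambiguity

Put $f_0=1$. For $j\ge1$ and $y\in C$, let $u_j(y)$ be the point of least norm in $U+(C-y)/j$, and let
$$f_j(y)=\big(1+\|u_j(y)\|^2\big)^{-j}.$$
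Also let
$$H_T=\min\{\|u\|^2:\ u\in U+(C-C)/T\},$$
so that $\max_Cf_T=(1+H_T)^{-T}$.

**Theorem 2.** *Let $1\le m<2$, with no restriction on $\delta$. Then $v_T\ge(1+H_T)^{-T}$ for all $T\ge1$. If*
$$H(2T-m)\le2-m,\tag{10}$$
*then $c_j=f_j$ on $C$ and $V_j=\bar V_j$ for $j\le T$. In that case rule (4) with $u=u_j(y)$ is optimal, and*
$$v_T=(1+H_T)^{-T}.\tag{11}$$
*If $T\ge2$ and (10) fails, then (11) fails for $n=1$ and all sufficiently small $\delta>0$.*

**Proof.** Write $u_j(y)=\mu+(z-y)/j$ with $\mu\in U$ and $z\in C$, and put $z_1=y+(z-y)/j\in C$. Then $\mu+z_1-y=u_j(y)$, and $\|u_{j-1}(z_1)\|\le\|u_j(y)\|$ when $j\ge2$. Using (2), and Lemma 1 with the single point $z_1$, we obtain by induction
$$c_j\ge f_j,\qquad\underline c_j\ge f_j\qquad\text{on }C.\tag{12}$$
This proves the first assertion.

Assume (10). By (12) and part 1 of Theorem 1, it remains to show that $c_j\le f_j$ for $j\le T$. This is clear for $j=1$. Let $2\le j\le T$ and suppose that $c_{j-1}=f_{j-1}$.

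For $k>0$, the second derivative of $r\mapsto(1+r^2)^{-k}$ has the sign of $(2k+1)r^2-1$. With $k=(j-1)p$ we have $2k+1\le(2T-m)/(2-m)$, so this function is concave and decreasing on $[0,h]$. The function $\|u_{j-1}(\cdot)\|$ is convex on $C$, with values in $[0,h]$. Hence $f_{j-1}^p$ is concave, and $\hat c_{j-1}=f_{j-1}$.

Take any candidate $u=\mu+z-y$ in (2). Convexity of $U$ gives
$$j\|u_j(y)\|\le\|u\|+(j-1)\|u_{j-1}(z)\|.$$
Condition (10) implies $H\le1/(2j-1)$, and $\log(1+r^2)$ is increasing and convex on $[0,1]$. If $\|u\|\le1$, Jensen's inequality therefore gives
$$\frac{f_{j-1}(z)}{1+\|u\|^2}\le f_j(y).\tag{13}$$
If $\|u\|>1$, the left side of (13) is below $1/2$, while $f_j(y)\ge(1+H)^{-j}\ge(1-\frac1{2j})^j\ge\frac12$. Thus $c_j\le f_j$.

For the last assertion, take $\mu^*=h>0$ and $C=[y_-,y_+]$. Put $r=h-\delta/T$ and $z=y_+-\delta/T$. For small $\delta>0$ we have $H_T=r^2$, $u_{T-1}(z)=r$ and $r^2(2T-m)>2-m$. So $f_{T-1}^p$ is strictly convex near the interior point $z$, and (12) gives $\hat c_{T-1}(z)>f_{T-1}(z)$. By Theorem 1, $v_T\ge c_T(y_+)>(1+r^2)^{-T}$. □

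Formula (11) is the risk in a frictionless market whose set of possible means is $U+(C-C)/T$. The optimal rule does rebalance as the shortfall moves, but its worst-case risk reflects only one round trip. Under (10), finding $y$ in (3) is a log-concave maximization over $C$.

For example, take the ellipsoid $U=\{\mu:\|\mu-\mu_{\rm nom}\|\le\sqrt\epsilon\}$ of [16], and $\kappa(x)=\lambda\sqrt{x\cdot\Gamma x}$. The costs then increase the ambiguity radius from $\sqrt\epsilon$ to $\sqrt\epsilon+2\lambda/T$. For expected shortfall with monthly trading and a worst-case annual Sharpe ratio of $0.4$, condition (10) covers 38 months.

## 4. Long horizons: a quadratic loss from rebalancing

Assume $h>0$. The portfolio $\pi=\Gamma^{-1}\mu^*/h$ has unit variance, and $\pi\cdot\mu\ge h$ for all $\mu\in U$. Let
$$w=\kappa(\pi)+\kappa(-\pi)$$
be its round-trip cost, and let $w'$ be the length of the segment $C\cap\mathbb R\mu^*$ in the norm $\|\cdot\|$. Then $w'\le w\le\delta$.

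We call the costs *aligned* if $w'=w$. This holds whenever $n=1$, and for $\kappa(x)=\lambda\sqrt{x\cdot\Gamma x}$. It also holds for $\kappa(x)=\lambda\sum|\mu_i^*||x_i|$ if $\pi_i\mu_i^*\ge0$ for all $i$.

For $\omega\ge0$, let $G(\omega)$ be the unique root in $(0,H]$ of
$$G+\Big(\frac{\omega G}{1+G}\Big)^2=H.\tag{14}$$

**Theorem 3.** *Let $1\le m<2$, $h>0$ and $phw\le1/3$. For all $T\ge1$,*
$$v_T\le2\,(1+G(pw))^{-T}.$$
*If $m=1$, then also $v_T\ge(1+G(w'))^{-T}$. In particular, for $m=1$ and aligned costs, $v_T^{1/T}\to1/(1+G(w))$.*

*For all $1\le m<2$, as $\delta\to0$,*
$$\log v_T=-T\log(1+H)+\frac{2hw}{1+H}+O(T\delta^2),\tag{15}$$
*where the implied constant depends only on $H$ and $m$.*

**Proof.** For $G=G(\omega)$ put $\rho=1/(1+G)$ and $s_\pm=\frac12\big(\frac h{1-\rho}\pm\omega\big)$. Equation (14) says that $s_+s_-=1/(4\rho(1-\rho))$. Thus $s_->0$, and
$$\frac{s_+}{s_-}=\frac{1+\tau}{1-\tau},\qquad\tau=\frac{\omega(1-\rho)}h\le\frac{h\omega}{1+H}.\tag{16}$$
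For $s\in[s_-,s_+]$ we have
$$\frac1{4\rho s}=(1-\rho)\frac{s_+s_-}s\le(1-\rho)(s_++s_--s)=h-(1-\rho)s.$$
Since $r-\rho sr_+^2\le1/(4\rho s)$ for all real $r$, it follows that
$$s+r-h\le\rho s(1+r_+^2).\tag{17}$$
Equality holds for $s=s_\pm$ and $r=1/(2\rho s)$, and both sides then equal $\rho s_\pm+(1-\rho)s_\mp$.

For the upper bound take $\omega=pw$. The affine function $s(y)=s_-+p(\pi\cdot y+\kappa(-\pi))$ maps $C$ into $[s_-,s_+]$. Let $y,z\in C$ and $\mu\in U$, and put $r=h+\pi\cdot(z-y)$. Then $r_+\le\|\mu+z-y\|$. By Bernoulli's inequality and (17),
$$\Big(\frac{s(z)}{s(y)}\Big)^{1/p}\le1+\frac{r-h}{s(y)}\le\rho\,(1+\|\mu+z-y\|^2).$$
Induction in (2) gives $\hat c_j(y)\le\rho^j(s(y)/s_-)^{1/p}$ on $C$. Hence
$$v_T\le(s_+/s_-)^{1/p}\rho^T,\tag{18}$$
and $s_+/s_-\le2$ by (16).

For the lower bound take $m=1$ and $\omega=w'$. Let $y_\pm$ be the endpoints of $C\cap\mathbb R\mu^*$, with $y_+-y_-=w'\mu^*/h$. We claim that $\underline c_j(y_\pm)\ge\rho^js_\pm/s_+$. This holds for $j=0$.

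For the induction step at $y=y_\pm$, write $s=s_\pm$, $s'=s_\mp$ and $\bar s=\rho s+(1-\rho)s'$. Apply Lemma 1 with
$$\mu=\mu^*,\quad(z_1,z_2)=(y_\pm,y_\mp),\quad q=(\rho,1-\rho),\quad t=(s/\bar s,\,s'/\bar s),\quad a=\rho^{j-1}\bar s/s_+.$$
The equality case of (17) gives $\|u\|=h+\bar s-s$ and $\nu=\rho s/\bar s$. Condition (5) holds because
$$\nu\sum q_i/t_i=\rho^2+\rho(1-\rho)s/s'\le\rho^2+2\rho(1-\rho)\le1.$$
Since $a\nu=\rho^js/s_+$, the claim follows. In particular $v_T\ge\underline c_T(y_+)\ge\rho^T$.

The upper estimate in (15) follows from (16), (18) and $H-G(pw)\le p^2\delta^2$. For the lower estimate choose $y,z\in C$ with $\pi\cdot(y-z)=w$. Then $H_T\le H-2hw/T+\delta^2/T^2$, and Theorem 2 applies. □

To first order, the middle term in (15) is the effect of adding to the initial shortfall one round trip in the initial frictionless portfolio. All other trading contributes at second order. The worst-case distributions suggest the reason. When costs are small, the optimal portfolio either barely changes in value, or gains enough to reach the target.

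For aligned costs and $m=1$, the value at every finite horizon can also be found without the condition $\delta\le1$. This matters when trading is frequent, because $\delta$ grows as periods shorten while $hw$ stays fixed.

On $[0,w]$ put $\varphi_j(y)=(1+(h-y/j)_+^2)^{-j}$. Starting from $\Phi_0=1$, define
$$a_j=\max_{0\le z\le w}\frac{\Phi_{j-1}(z)}{1+(h+z)^2},\qquad b_j=\max_{0\le z\le w}\frac{\Phi_{j-1}(z)}{1+(h+z-w)^2}.$$
Let $\Phi_j$ be the least concave function on $[0,w]$ with $\Phi_j\ge\varphi_j$, $\Phi_j(0)\ge a_j$ and $\Phi_j(w)\ge b_j$. Only the two numbers $a_j,b_j$ are carried from one step to the next.

**Theorem 4.** *Let $m=1$, $w'=w>0$, $0<h\le1/2$ and $hw\le1/10$. Then $v_T=b_T$ for every $T\ge1$. This risk is attained by trading only the portfolio $\pi$, using rule (4) for that one-asset market. After its bid–ask interval is translated to $[0,w]$, that market has $\hat c_j=\Phi_j$.*

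**Proof.** In this proof $c_j$ refers to the translated one-asset market. The function $\underline c_j$ refers to the full market, restricted to the segment $C\cap\mathbb R\mu^*$, which we identify with $[0,w]$. By (12), both are at least $\varphi_j$.

*The maximizer in (2).* Suppose inductively that $\hat c_{j-1}$ is nondecreasing. Then we may take $\mu=h$ in (2), and every maximizing $z$ has $u=h+z-y\ge0$. By (17) and its equality case,
$$\rho^j\frac{s_-+y}{s_+}\le\hat c_j(y)\le\rho^j\frac{s_-+y}{s_-}$$
for all $j$, where $\omega=w$. Hence, by (16),
$$\max\hat c_j/\min\hat c_j\le(11/9)^2<3/2.\tag{19}$$
Comparison with $z=y$ gives $1+u^2\le\frac32(1+h^2)<2$.

In the range $0\le u<1$ the objective is strictly log-concave in $z$. So the maximizer is unique and continuous in $y$, and
$$(\log c_j)'(y)=\psi(u),\qquad\psi(u)=\frac{2u}{1+u^2}.$$
In particular $c_j$ and $\hat c_j$ are nondecreasing, which closes the induction.

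The function $\psi$ increases on $[0,1]$. We have $u\ge h$ at $y=0$ and $u\le h$ at $y=w$. Since $\hat c_j\ge c_j$, with equality at both endpoints,
$$(\log\hat c_j)'(0+)\ge\psi(h)\ge(\log\hat c_j)'(w-)\qquad(j\ge1).\tag{20}$$

*The envelope.* Let $E_j$ be the closed set consisting of $0$, $w$, and the interior points that have no neighbourhood on which $\hat c_j$ is affine. On $E_j$ we have $\hat c_j=c_j$. We claim that $c_j=\varphi_j$ on $E_j\cap(0,w)$. This holds for $j=1$, since $c_1=\varphi_1$.

Let $j\ge2$ and $y\in E_j\cap(0,w)$, with maximizer $z$. If $z=0$ then $u<h$, and if $z=w$ then $u>h$. In either case (20) contradicts optimality, so $z$ is interior.

Suppose that $\hat c_{j-1}$ is affine near $z$. For $y'$ near $y$, the value $c_j(y')$ is the maximum of $\hat c_{j-1}(y'+u'-h)/(1+u'^2)$ over $u'$ in a fixed small neighbourhood of $u$. It is therefore convex in $y'$. It also lies below a supporting line of $\hat c_j$ and touches that line at $y$. So it coincides with the line near $y$, and so does $\hat c_j$. This contradicts $y\in E_j$.

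Hence $z\in E_{j-1}\cap(0,w)$ and $c_j(y)=\varphi_{j-1}(z)/(1+u^2)$. By Jensen's inequality as in (13), this is at most $\varphi_j(y)$, and the claim follows. As $\hat c_j$ is affine on each interval complementary to $E_j$, induction gives $\hat c_j=\Phi_j$ and $c_j(w)=b_j$. Part 1 of Theorem 1 now shows that the stated rule has risk at most $b_T$.

*The lower bound.* We show by induction that $\underline c_j\ge c_j$ on $E_j$. At interior points this follows from $\underline c_j\ge\varphi_j$. Let $y\in\{0,w\}$, with maximizer $z$. If $z\in E_{j-1}$, use Lemma 1 with the single point $z$.

Otherwise $z$ lies in a complementary interval $(z_1,z_2)$ of $E_{j-1}$. Write $z=q_1z_1+q_2z_2$, and put $a=\hat c_{j-1}(z)$ and $t_i=c_{j-1}(z_i)/a$. The first-order condition gives $t_i=1+2\nu u(z_i-z)$. Condition (6) therefore follows from
$$(z-z_1-u/2)(z_2-z+u/2)\le1/4.$$
We may assume that both factors are positive. Their sum is $z_2-z_1\le w$.

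If $y=w$, the second factor is at most $h-u/2$, so the product is at most $hw$. If $y=0$, the first factor is at most $u/2$. The product is then at most
$$\frac{u(z_2-z_1)}2=\frac{(1+u^2)(t_2-t_1)}4\le\frac14,$$
because $t_2-t_1\le t_1/2\le1/2$ by (19). Lemma 1 completes the induction, and $v_T\ge\underline c_T(w)\ge b_T$. □

## 5. The squared semi-deviation from a target

The measure $m=2$ used in [16] behaves differently, already for one asset with known mean.

**Theorem 5.** *Let $m=2$, $n=1$, $\Gamma=1$, $U=\{h\}$ and $C=[-\lambda,\lambda]$, with $h,\lambda>0$. Let $\theta\in(0,1)$ solve $H(1-\theta)=\lambda\theta k$, where $k=\sqrt{\theta(2-\theta)}$, and put $\Delta=\lambda H(k+\theta/k)$. As $h\to0$ and $h\lambda\to0$, every limit point $G_\infty$ of the sequence $v_T^{-1/T}-1$ satisfies*
$$H-G_\infty=(1+o(1))\Delta.$$
*Here $\Delta\sim2\lambda H$ if $\lambda/H\to0$, and $\Delta\sim3(\lambda H^2/2)^{2/3}$ if $\lambda/H\to\infty$.*

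**Proof.** The equation for $\theta$ gives the two asymptotic forms of $\Delta$, and also
$$\Delta=\frac{H^2(1-\theta)}\theta+\frac{\lambda^2\theta^2}{1-\theta}=2\lambda Hk-\lambda^2\theta^2.$$
Since $\theta\le k^2\le2\theta$, we have $\lambda Hk\le\Delta\le2\lambda Hk$ and $(\lambda k)^3\le2\lambda^2H$. Hence $\lambda k\to0$, and $H/\theta=H+\lambda k\to0$.

*Upper bound on the risk.* Eventually $\Delta<H$. By continuity, some $G\in(0,H)$ then satisfies
$$(1+G)(H-G)=\frac{G^2(1-\theta)}\theta+\frac{\lambda^2(G+\theta)^2}{1-\theta}.$$
In particular $H-G\le(1+H/\theta)^2\Delta$. Put $\beta=\theta/(1-\theta)$ and $a=h(1-\theta)/(G+\theta)$, and let
$$g(y)=1+\beta(a-y)^2,\qquad\tilde g(y)=1+\theta(a+h-y)^2.$$
Expanding gives
$$\tilde g(y)-(1+G)g(y)=\beta(G+\theta)(\lambda^2-y^2)\ge0\qquad(y\in C).$$

Liquidate if this meets the target. Otherwise let $y$ maximize $(D-yx)_+^2/\tilde g(y)$ over $C$, and scale so that $D-yx=1$. Move to $r=\theta b/(1+\theta b^2)$, where $b=a+h-y$. As in Theorem 1, the first-order condition shows that the shortfall after the trade is $1+yr$. By the Cauchy–Schwarz inequality, for all $z\in C$,
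$$\frac{(1+r(y-\xi-z))^2}{g(z)}\le(1+r(y-\xi-a))^2+\frac{r^2}\beta.$$
The right side has expectation $(1-rb)^2+r^2/\theta=1/\tilde g(y)$. So in each period the expectation of $\max_{y\in C}(D-yx)_+^2/g(y)$ shrinks by at least the factor $1+G$. It follows that $v_T\le(\max_Cg)(1+G)^{-T}$.

*Lower bound on the risk.* Given $s\in\{-1,1\}$, let $s'$ be a random sign with mean $(1-\theta)s$. Then $\eta=(s'-(1-\theta)s)/k$ has mean zero and variance one. Put
$$\xi=h-\eta,\qquad L=1+(\chi_0-s\chi_1)\eta,\qquad\chi_0=\frac h{1-\lambda k},\quad\chi_1=\frac{\lambda\theta}{1-\lambda k}.$$
We have $|\eta|\le2/k$, $h/k\le\sqrt{H/\theta}$ and $\lambda\theta/k\le\lambda k$, so eventually $L>0$. Also $\mathbb E\eta s'=k$ and $\mathbb E\eta^2s'=-(1-\theta)s$. These identities give $\mathbb EL=1$ and $\mathbb EL(\xi+\lambda s')=\lambda s$. They also give
$$\mathbb E\,L^2(1-\gamma s')=(1+G')(1-\gamma s)$$
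for both values of $s$, provided that, with $S=\chi_0^2+\chi_1^2$,
$$G'=S-2\gamma\chi_0\big(k+(1-\theta)\chi_1\big),\qquad\gamma\big[\theta+G'+(1-\theta)S+2k\chi_1\big]=2\chi_0\chi_1.$$

Use the first equation to define $G'$ for $\gamma\in[h\lambda,3h\lambda]$. Uniformly on this interval, the bracket in the second equation is $\theta(1+o(1))$. By the intermediate value theorem there is a solution $\gamma=2h\lambda(1+o(1))$, and for this solution
$$G'=H-2\lambda Hk+\lambda^2\theta^2+o(\lambda Hk)=H-(1+o(1))\Delta.$$
For any $(D,x)$, the Cauchy–Schwarz inequality now gives
$$\mathbb E\,\frac{(D-x\xi-\lambda s'x)_+^2}{1-\gamma s'}\ge\frac{(D-\lambda sx)_+^2}{(1+G')(1-\gamma s)}.$$
By induction, $\underline c_j(\lambda s)\ge(1-\gamma)(1+G')^{-j}/(1-\gamma s)$. Taking $s=1$ gives $v_T\ge(1+G')^{-T}$. □

To compare the two risk measures, take one asset and periods of length $\tau$, with $H=H_0\tau$ and $w=2\lambda=w_0/\sqrt\tau$. Let $\tau\to0$ and then $w_0\to0$. By Theorems 3 and 5, costs reduce the decay rate of risk per unit time by
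$$w_0^2H_0^2\,(1+o(1))\quad\text{for }m=1,\qquad 3\,(w_0H_0^2/4)^{2/3}(1+o(1))\quad\text{for }m=2.$$

## 6. Percentage returns: one risky asset

The recursion and the quadratic loss survive when the moments of returns, rather than price changes, are given. Let $m=1$. One risky asset has discounted gross return $g$, with mean $M>1$ and variance $\sigma^2>0$. Each trade costs the fraction $\lambda$ of its value. Put $J=[1-\lambda,1+\lambda]$, $h=(M-1)/\sigma$ and $H=h^2$.

Let $B$ be the target minus cash, and let $x$ now be the market value of the risky position. The problem becomes
$$V_0(B,x)=\max_{y\in J}(B-yx)_+,\qquad V_j(B,x)=\inf_{x'}\sup_g\mathbb E\,V_{j-1}\big(B+x'-x+\lambda|x'-x|,\ x'g\big),$$
and again $v_T=V_T(1,0)$.

For a positive continuous $c$ on $J$, define $\tilde c$ by letting $z\tilde c(z)$ be the least concave majorant of $zc(z)$ in the variable $1/z$. Put $c_0=1$ and
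$$c_j(y)=\max_{z\in J}\frac{\tilde c_{j-1}(z)}{1+u^2},\qquad u=\frac{M-y/z}\sigma.\tag{21}$$

**Theorem 6.** *There is $\lambda_0>0$, depending only on $M$ and $\sigma$, such that for $\lambda\le\lambda_0$ and all $j$,*
$$V_j(B,x)=\max_{y\in J}c_j(y)(B-yx)_+.$$
*When this is positive and $j\ge1$, let $y$ be a maximizer and let $z$ attain (21). An optimal position is $(B-yx)r$, where $r=2u/(\sigma z(1+u^2))$. Moreover,*
$$\log v_T=-T\log(1+H)+\frac{4\lambda h}{\sigma(1+H)}+O(T\lambda^2),$$
*with a constant depending only on $M$ and $\sigma$. The same statements hold if $g$ is required to be positive.*

**Proof.** Assume the formula for $V_{j-1}$. Fix $y\in J$ and a maximizer $z$ in (21). Put $a=\tilde c_{j-1}(z)$, $\nu=1/(1+u^2)$ and $b=1+yr$. The argument for (8), applied in the variable $z/z'$, gives
$$\frac{z'\tilde c_{j-1}(z')}{za}\le t(z'):=1+b\Big(1-\frac z{z'}\Big)\qquad(z'\in J).$$

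For the upper bound, liquidate if this meets the target. Otherwise take the maximizing $y$ and scale so that $B-yx=1$. The first-order condition in $y$ shows, as before, that the trade to $r$ leads to the state $(b,r)$. For all $z'\in J$,
$$c_{j-1}(z')(b-z'rg)_+\le a\,t(z')\Big(\frac{bz}{z'}-zrg\Big)_+\le a\Big(1-\frac{r(zg-y)}2\Big)^2.$$
The right side has expectation $a\nu=c_j(y)$.

For the lower bound, let $y\in J$ be arbitrary. Choose $q_i>0$ and $z_i\in J$ that attain the envelope at $z$, so that $\sum q_i=1$ and $\sum q_i/z_i=1/z$. The numbers $t_i=z_ic_{j-1}(z_i)/(za)$ have $q$-average one, as do their upper bounds $t(z_i)$. Hence $t_i=t(z_i)$.

Uniformly in $j$ and $y$, we have $t_i=1+O(\lambda)$ and $u=h+O(\lambda)$. Thus $t_+-t_-\le2\nu u$ for small $\lambda$, and the variable $L$ in the proof of Lemma 1 exists. Put $g=M-\sigma(L/\nu-1)/u$. It has mean $M$ and variance $\sigma^2$. Its values are $M+\sigma/u$ and $g_i=1+O(\lambda)$, all positive, and $\sum q_ig_i=y/z$. Therefore
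$$\mathbb E\,V_{j-1}(B,xg)\ge a\nu\sum_iq_i\frac z{z_i}(B-z_ixg_i)=c_j(y)(B-yx).$$
A trade cannot decrease $B-yx$, so the formula for $V_j$ follows.

For the expansion, put $r_0=2h/(\sigma(1+H))$ and $\ell(y)=[1+(1+r_0)(1-1/y)]/y$. Then $\tilde\ell=\ell$ and $(\log\ell)'(1)=r_0$. The function $\ell(z)/(\ell(y)(1+u^2))$ has zero gradient at $y=z=1$, so it equals $(1+H)^{-1}+O(\lambda^2)$ on $J^2$. Induction in (21) gives
$$v_T\le\frac{\max_J\ell}{\min_J\ell}\,\big((1+H)^{-1}+O(\lambda^2)\big)^T,$$
which is the upper estimate. For the lower estimate, use $y=1+\lambda$ and $z=1-\lambda$ in the first period, and $z=y$ in all later periods. □

## 7. Conclusion

For lower partial moments of order $1\le m<2$, the moment-robust portfolio problem with proportional costs reduces exactly to recursion (2) when $\delta\le2-m$. Up to the critical horizon (10), costs of any size act on the optimal risk as additional ambiguity in the mean. At longer horizons, rebalancing adds a loss per period that is at most quadratic in small costs. This separates these measures from the squared semi-deviation, although their frictionless rules differ only by a constant factor.

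Two questions remain. For $m=1$ and costs that are not aligned, Theorem 3 bounds the long-run rate on both sides but does not give it in closed form. With percentage returns and several risky assets, the composition of the portfolio drifts between trades, and the argument of Section 6 does not cover that case.

## References

[1] M.J.P. Magill, G.M. Constantinides, Portfolio selection with transactions costs, Journal of Economic Theory 13 (1976) 245–263.

[2] M.H.A. Davis, A.R. Norman, Portfolio selection with transaction costs, Mathematics of Operations Research 15 (1990) 676–713.

[3] K. Janeček, S.E. Shreve, Asymptotic analysis for optimal investment and consumption with transaction costs, Finance and Stochastics 8 (2004) 181–206.

[4] S. Gerhold, P. Guasoni, J. Muhle-Karbe, W. Schachermayer, Transaction costs, trading volume, and the liquidity premium, Finance and Stochastics 18 (2014) 1–37.

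[5] N. Gârleanu, L.H. Pedersen, Dynamic trading with predictable returns and transaction costs, Journal of Finance 68 (2013) 2309–2340.

[6] X. Mei, V. DeMiguel, F.J. Nogales, Multiperiod portfolio optimization with multiple risky assets and general transaction costs, Journal of Banking and Finance 69 (2016) 108–120.

[7] H. Scarf, A min-max solution of an inventory problem, in: Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958, pp. 201–209.

[8] I. Popescu, Robust mean–covariance solutions for stochastic optimization, Operations Research 55 (2007) 98–112.

[9] D. Kuhn, S. Shafiee, W. Wiesemann, Distributionally robust optimization, arXiv:2411.02549.

[10] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, Mathematical Programming 99 (2004) 351–376.

[11] D. Bertsimas, D. Pachamanova, Robust multiperiod portfolio management in the presence of transaction costs, Computers & Operations Research 35 (2008) 3–17.

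[12] C.-H. Hsieh, X.-R. Yu, On cost-sensitive distributionally robust log-optimal portfolio, arXiv:2410.23536.

[13] A. Neufeld, M. Šikić, Robust utility maximization in discrete-time markets with friction, arXiv:1610.09230.

[14] J. Zhang, Z. Jin, Y. An, Dynamic portfolio optimization with ambiguity aversion, Journal of Banking and Finance 79 (2017) 95–109.

[15] L. Chen, S. He, S. Zhang, Tight bounds for some risk measures, with applications to robust portfolio selection, Operations Research 59 (2011) 847–865.

[16] M.Ç. Pınar, A.B. Paç, Mean semi-deviation from a target and robust portfolio choice under distribution and mean return ambiguity, Journal of Computational and Applied Mathematics 259 (2014) 394–405.

[17] E. Jouini, H. Kallal, Martingales and arbitrage in securities markets with transaction costs, Journal of Economic Theory 66 (1995) 178–197.

[18] J. Kallsen, J. Muhle-Karbe, On using shadow prices in portfolio optimization with transaction costs, Annals of Applied Probability 20 (2010) 1341–1358.

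[19] A. Roux, K. Tokarz, T. Zastawniak, Options under proportional transaction costs: an algorithmic approach to pricing and hedging, Acta Applicandae Mathematicae 103 (2008) 201–219.

[20] A. Roux, Z. Xu, Optimal investment and contingent claim valuation with exponential disutility under proportional transaction costs, International Journal of Theoretical and Applied Finance 25 (2022).

[21] A.V. Olivares-Nadal, V. DeMiguel, A robust perspective on transaction costs in portfolio optimization, Operations Research 66 (2018) 733–739.
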